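\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\QX}{Q_{\scriptscriptstyle X}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\BY}{\mathbb{Y}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Consistency of Recursive Conditional Kernel Mean Estimates:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional kernel mean map describes how the law of an output depends on an input, by means of a function with values in a reproducing kernel Hilbert space. Tam\'as and Cs\'aji proposed a recursive estimator of this map, and their main theorem asserts its weak and strong $L_2$ consistency under five conditions. We show that the theorem is false as printed, even for binary outputs and inputs in $[0,1]$. We then give a short proof of its sharp form. For a given input distribution, the estimator is weakly and strongly consistent for all outputs if and only if an explicit sequence of averaging operators is bounded in $L_2$. This requirement follows from the domination inequality that the original proof takes from the literature, and it is not needed for bounded continuous maps. Our argument consists of two one-step inequalities, works on every separable metric space, and uses neither Stone's theorem nor the Robbins--Siegmund theorem. The generalized Stone theorem of the same paper is correct, and we prove it in full in a few lines. Finally, we verify consistency for three classes of smoothers.
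\end{abstract}

\section{Introduction}

Many problems of \emph{statistical learning} concern the whole conditional law of an output, not only its mean. \emph{Conditional kernel mean embeddings} \citep{song2009,park2020} turn the estimation of this law into a regression problem with values in a \emph{reproducing kernel Hilbert space} (RKHS). \citet{tamas2024} introduced an estimator for this problem which processes the observations one at a time. Their main result (Theorem~10) states that it is weakly and strongly consistent on locally compact Polish spaces. They obtain the weak part from a generalization of Stone's theorem (their Theorem~6), and the strong part from a six-term expansion and the almost supermartingale theorem of \citet{robbins1971}.

\paragraph{Related works}
The scalar recursion goes back to \citet{revesz1973}. Its distribution-free theory in Euclidean spaces is the subject of \citet{gyorfi1997} and \citet[Chapter~25]{gyorfi2002}. We keep two ideas from the proof of \citet{tamas2024}, which is modelled on that chapter: the estimate is centred at its expectation, and a supermartingale argument turns convergence in mean into almost sure convergence. Extending convergence from a dense class by a uniform bound is the method of \citet{stone1977}. It is known that bounded Lipschitz functions can serve as this class on any separable metric space; see \citet{gyorfi2026}, who also study weakenings of Stone's domination condition for nearest neighbour estimates. Nonrecursive local averages are known to fail in some metric spaces \citep{abraham2006,cerou2006}. Our second counterexample uses a variant of a space due to \citet{preiss1979}, see also \citet{kontorovich2017}.

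\paragraph{Contributions}
Theorem~10 of \citet{tamas2024} \emph{cannot be proved as printed}. In Proposition~\ref{prop:counter} all of its hypotheses hold, yet the estimates converge to $1-\mu_*$ instead of the target $\mu_*$. Its specialization to radial smoothers (their Theorem~11) fails as well, see Appendix~A. The faulty step is the assertion, referred to the proof of \citet[Theorem~25.1]{gyorfi2002}, that the recursive weights satisfy Stone's domination condition.

Our main result, Theorem~\ref{thm:main}, is the \emph{sharp form} of the statement. Under the original hypotheses it determines exactly the distributions for which the original conclusion holds. In particular, the conclusion holds whenever the domination condition does, so nothing that the earlier argument establishes is lost. No further moments are assumed, and local compactness and completeness are dropped.

The proof is also much simpler than the earlier one. We never unfold the recursion into weights, so Stone's theorem and the verification of its conditions disappear. The bias and the fluctuation each satisfy a \emph{one-step inequality} of the same form, and one elementary lemma on real sequences handles both. Beyond basic integration theory, consistency needs only the convergence of nonnegative supermartingales. Sharpness needs the uniform boundedness principle.

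Section~2 fixes the setting. Section~3 contains a short proof of the generalized Stone theorem, on which the rest does not depend, followed by the counterexample and the main theorem. Section~4 treats concrete smoothers.

\section{Conditional Kernel Mean Maps}

\subsection{Statistical Framework}

Throughout, $(\BX,d)$ is a separable metric space with its Borel $\sigma$-algebra, $\BY$ is a measurable space, and $\ell$ is a symmetric positive definite kernel on $\BY$ with RKHS $\CG$. The norm and inner product of $\CG$ carry no subscript. The random pair $(X,Y)$ has law $Q$ on $\BX\times\BY$, and $\QX$ is the law of $X$. The standing assumptions are those of \citet{tamas2024}.
\begin{itemize}
\item[A1] \emph{The pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d.}
\item[A2] \emph{The space $\CG$ is separable, $\ell$ is measurable, and $\EE[\ell(Y,Y)]<\infty$.}
\end{itemize}
Thus $Z\doteq\ell(\cdot,Y)$ and $Z_n\doteq\ell(\cdot,Y_n)$ are random elements of $\CG$, and $\EE\norm{Z}^2<\infty$. The \emph{conditional kernel mean map} is
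\[
\mu_*(x)\doteq\EE[\,Z\mid X=x\,].
\]
By Jensen's inequality it lies in the Bochner space $L_2(\QX;\CG)$, whose norm is given by $\norm{f}_2^2\doteq\int\norm{f}^2\dd\QX$. Estimates $(\mu_n)$ are \emph{weakly consistent} if $\EE\norm{\mu_n-\mu_*}_2^2\to0$, and \emph{strongly consistent} if $\norm{\mu_n-\mu_*}_2^2\to0$ almost surely. For $\BY=\RR$ and the \emph{linear kernel} $\ell(y,y')=yy'$ we identify $\CG$ with $\RR$ and $Z$ with $Y$. ``Almost every $x$'' always refers to $\QX$.

\subsection{Two Elementary Lemmas}

Both of the following facts are standard.

\begin{lemma}\label{lem:dense}
Bounded Lipschitz functions are dense in $L_2(\QX;\CG)$.
\end{lemma}
\begin{proof}
Simple functions are dense, and every Borel set in a metric space can be approximated in measure by closed subsets. So it suffices to approximate $g\,\BI_F$, where $g\in\CG$ and $F\neq\emptyset$ is closed. This function is the bounded pointwise limit of $g\max\{0,1-j\,d(\cdot,F)\}$ as $j\to\infty$.
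\end{proof}

\begin{lemma}\label{lem:seq}
Let $q_n\in[0,1]$ and $u_n,s_n,\varepsilon\geq0$, with $\sum_n q_n=\infty$ and $\sum_n s_n<\infty$. If
\[
u_n\leq(1-q_n)\,u_{n-1}+\varepsilon q_n+s_n
\]
for all large $n$, then $\limsup_n u_n\leq\varepsilon$.
\end{lemma}
\begin{proof}
The inequality reads $u_n-\varepsilon\leq(1-q_n)(u_{n-1}-\varepsilon)+s_n$. Hence, for large $N$ and $n>N$, we have $u_n-\varepsilon\leq u_N\prod_{l=N+1}^n(1-q_l)+\sum_{l>N}s_l$. Let $n\to\infty$, then $N\to\infty$.
\end{proof}

\section{Consistency of Local Averaging Estimates}

\subsection{Stone's Theorem for Hilbert Space Valued Outputs}

The next statement is Theorem~6 of \citet{tamas2024}, without local compactness and completeness. As usual, each weight $W_{n,i}(x)$ is a measurable function of $x,X_1,\dots,X_n$.

\begin{theorem}\label{thm:stone}
Assume A1 and A2. Let $W_{n,i}\geq0$ and $\sum_{i=1}^nW_{n,i}=1$. Suppose that there is a constant $c$ such that, for all $n$ and all integrable $f\geq0$,
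\begin{equation}\label{eq:dom}
\EE\sum_{i=1}^nW_{n,i}(X)f(X_i)\leq c\,\EE f(X).
\end{equation}
Suppose also that $\EE\sum_iW_{n,i}(X)\,\BI(d(X_i,X)>\delta)\to0$ for each $\delta>0$, and that $\EE\sum_iW_{n,i}^2(X)\to0$. Then the estimates $\sum_iW_{n,i}(x)Z_i$ are weakly consistent.
\end{theorem}
\begin{proof}
For $\phi\in L_2(Q;\CG)$ put $\bar\phi(x)\doteq\EE[\phi(X,Y)\mid X=x]$ and
\[
L_n\phi\doteq\sum_{i=1}^nW_{n,i}(X)\,\phi(X_i,Y_i)-\bar\phi(X).
\]
By Jensen's inequality and \eqref{eq:dom} with $f(x)=\EE[\norm{\phi(X,Y)}^2\mid X=x]$, the linear maps $L_n:L_2(Q;\CG)\to L_2(\PP;\CG)$ have norm at most $\sqrt c+1$. So $\mathcal N\doteq\{\phi:L_n\phi\to0\}$ is a closed subspace. If $\phi$ depends only on $x$, is $M$-Lipschitz and is bounded by $M$, then for every $\delta>0$
\[
\EE\norm{L_n\phi}^2\leq M^2\delta^2+4M^2\,\EE\sum_iW_{n,i}(X)\,\BI(d(X_i,X)>\delta).
\]
By Lemma~\ref{lem:dense}, $\mathcal N$ therefore contains all square integrable functions of $x$. If $\phi$ is bounded by $M$ and $\bar\phi=0$, the summands of $L_n\phi$ are independent and centred given $X,X_1,\dots,X_n$, so $\EE\norm{L_n\phi}^2\leq M^2\,\EE\sum_iW_{n,i}^2(X)\to0$. Thus $\mathcal N$ contains every bounded $\phi=\bar\phi+(\phi-\bar\phi)$, and hence every $\phi$. Take $\phi(x,y)=\ell(\cdot,y)$.
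\end{proof}

\subsection{The Recursive Estimator and a Counterexample}

Let $a_n>0$ be stepsizes, and let $k_n:\BX\times\BX\to[0,\infty)$ be \emph{smoothers}, that is, bounded, symmetric, measurable functions. Put $w_1(x)\doteq1$ and $w_n(x)\doteq a_nk_n(x,X_n)$ for $n\geq2$. The estimator of \citet{tamas2024} is
\begin{equation}\label{eq:rec}
\mu_0\doteq0,\qquad\mu_n(x)\doteq(1-w_n(x))\,\mu_{n-1}(x)+w_n(x)\,Z_n .
\end{equation}
Their Theorem~10 asserts weak and strong consistency on locally compact Polish spaces, under A1, A2 and the following conditions.
\begin{enumerate}[label=(\roman*)]
\item There are positive null sequences $(h_n)$, $(r_n)$ and a nonincreasing $H:[0,\infty)\to[0,\infty)$ such that $H(s/h_n)/r_n\to0$ for every $s>0$.
\item $k_n(x,z)\leq H(d(x,z)/h_n)/r_n$ for all $n,x,z$.
\item $a_nk_n(x,z)\leq1$ for all $n,x,z$.
\item $\liminf_n\int k_n(x,z)\dd\QX(z)>0$ for almost every $x$.
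\item $\sum_na_n=\infty$ and $\sum_na_n^2/r_n^2<\infty$.
\end{enumerate}
These conditions make the estimate at $x$ an average of many observations near $x$. They do not prevent the smoothers from selecting unrepresentative ones.

\begin{proposition}\label{prop:counter}
On $\BX=[0,1]$, with the linear kernel and $Y\in\{0,1\}$, there is an example satisfying A1, A2 and (i)--(v) in which $\norm{\mu_n-\mu_*}_2^2\to1$ in mean and almost surely.
\end{proposition}
\begin{proof}
Let $\QX\doteq\frac12\lambda+\frac12\sum_{j\geq1}2^{-j}U_j$, where $\lambda$ is Lebesgue measure and $U_j$ is the uniform law on $\{i2^{-j}:1\leq i\leq2^j\}$. Let $f$ be the indicator of the dyadic rationals and $Y\doteq f(X)$, so that $\mu_*=f$. Take $a_n\doteq1/n$, $h_n\doteq n^{-1/6}$, $r_n\doteq h_n^2$, $H\doteq\BI_{[0,1]}$ and
\[
k_n(x,z)\doteq r_n^{-1}\,\BI\big(|x-z|\leq h_n\text{ and }f(x)\neq f(z)\big).
\]
These are smoothers, and (i), (ii), (iii) and (v) hold, as $a_n/r_n=n^{-2/3}$. To check (iv), choose $j\geq1$ with $h_n/2\leq2^{-j}\leq h_n$. The window $[x-h_n,x+h_n]$ contains a dyadic point of mass at least $4^{-j}/2\geq h_n^2/8$, while its nondyadic points have total mass at least $h_n/2$. Hence $\int k_n(x,z)\dd\QX(z)\geq1/8$ for all $x$ and $n$.

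Let $g\doteq1-f$. If $n\geq2$ and $w_n(x)>0$, then $Y_n=g(x)$. Consequently $\mu_n-g=(1-w_n)(\mu_{n-1}-g)$ for $n\geq2$. So $\norm{\mu_n-g}_2^2$ is nonincreasing for $n\geq1$, and by independence its mean is at most $\prod_{l=2}^n(1-\frac1{8l})\to0$. It therefore tends to zero in mean and almost surely, whereas $\norm{g-\mu_*}_2=1$.
\end{proof}

\subsection{Weak and Strong Consistency of the Recursion}

Let $q_n(x)\doteq\EE[w_n(x)]$. For square integrable $f$, real or $\CG$-valued, define the deterministic \emph{averaging operators}
\begin{equation}\label{eq:T}
T_0f\doteq0,\qquad T_nf(x)\doteq(1-q_n(x))\,T_{n-1}f(x)+\EE\big[w_n(x)f(X_n)\big].
\end{equation}
They depend only on $\QX$, the smoothers and the stepsizes. Under (iii), induction shows that for $n\geq1$ the value $T_nf(x)$ is the integral of $f$ against a probability measure depending on $n$ and $x$, and that $\norm{T_nf(x)}\leq n\norm{f}_2$. Since $(X_n,Z_n)$ is independent of $\mu_{n-1}$, taking expectations in \eqref{eq:rec} gives
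\begin{equation}\label{eq:mean}
\EE[\mu_n(x)]=T_n\mu_*(x).
\end{equation}
The hypothesis missing from the printed theorem is the following.
\begin{enumerate}[label=(\roman*),start=6]
\item There is a constant $C$ with $\norm{T_nf}_2\leq C\norm{f}_2$ for all $n$ and all $f\in L_2(\QX;\RR)$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\BX$ be a separable metric space, assume A1, A2 and (i)--(v), and define $(\mu_n)$ by \eqref{eq:rec}.
\begin{enumerate}[label=(\alph*)]
\item The sequence $(\mu_n)$ is weakly consistent if and only if $\norm{T_n\mu_*-\mu_*}_2\to0$. In that case it is also strongly consistent.
\item If (vi) holds, or if $\mu_*$ is bounded and continuous, then $(\mu_n)$ is weakly and strongly consistent.
\item If (vi) fails, then weak consistency fails for the linear kernel and some output $Y=f(X)$ with $f\in L_2(\QX;\RR)$.
\end{enumerate}
\end{theorem}

By (b) and (c), condition (vi) is the weakest additional assumption on the input law and the algorithm under which the printed theorem is true. It follows from inequality \eqref{eq:dom}, on which the original proof relies. Indeed, for the weights of \eqref{eq:rec} that inequality says $\int T_nf\dd\QX\leq c\int f\dd\QX$ for $f\geq0$. Since $(T_nf)^2\leq T_n(f^2)$, it gives (vi) with $C=\sqrt c$. In particular, \eqref{eq:dom} is false in the example of Proposition~\ref{prop:counter}.

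\begin{proof}
Let $c_1\doteq1$ and $c_n\doteq\min\{1,H(0)a_n/r_n\}$ for $n\geq2$. By (i)--(v),
\begin{equation}\label{eq:gain}
0\leq w_n\leq c_n\leq1,\qquad\sum_nc_n^2<\infty,\qquad\sum_nq_n(x)=\infty\ \text{ for almost every }x.
\end{equation}

(a) Weak consistency implies $\norm{T_n\mu_*-\mu_*}_2\to0$ by \eqref{eq:mean} and Jensen's inequality. Conversely, this convergence makes $\norm{T_n\mu_*}_2$ bounded. Lemma~\ref{lem:fluct} below and the triangle inequality then give both kinds of consistency.

(b) For bounded continuous $\mu_*$, combine (a) with Lemma~\ref{lem:bias} below. Now assume (vi). It extends to $\CG$-valued $f$, because $\norm{T_nf(x)}\leq T_n(\norm{f(\cdot)})(x)$. So for every bounded continuous $f:\BX\to\CG$, Lemma~\ref{lem:bias} yields
\[
\limsup_n\norm{T_n\mu_*-\mu_*}_2\leq(C+1)\norm{\mu_*-f}_2 .
\]
The right side is arbitrarily small by Lemma~\ref{lem:dense}, and (a) applies.

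(c) Each $T_n$ is a bounded operator on $L_2(\QX;\RR)$. If (vi) fails, the uniform boundedness principle provides an $f$ with $\sup_n\norm{T_nf}_2=\infty$. Apply (a) with $\mu_*=f$.
\end{proof}

\begin{lemma}[fluctuation]\label{lem:fluct}
Assume A1, A2 and \eqref{eq:gain}, and put $m_n\doteq T_n\mu_*$. If $\sup_n\norm{m_n}_2<\infty$, then $\norm{\mu_n-m_n}_2^2\to0$ in mean and almost surely.
\end{lemma}
\begin{proof}
Fix $x$ and omit it from the notation. Let $D_n\doteq\mu_n-m_n$, and let $\CF_n$ be generated by the first $n$ observations. Subtracting \eqref{eq:T} from \eqref{eq:rec} gives
\[
D_n=(1-w_n)D_{n-1}+\eta_n,\qquad
\eta_n\doteq w_n(Z_n-m_{n-1})-\EE\big[w_n(Z_n-m_{n-1})\big].
\]
Expand the square, and use $(1-w_n)^2\leq1-w_n$ and $-2\langle D_{n-1},\eta_n\rangle\leq\frac12\norm{D_{n-1}}^2+2\norm{\eta_n}^2$:
\begin{align*}
\norm{D_n}^2&=(1-w_n)^2\norm{D_{n-1}}^2-2w_n\langle D_{n-1},\eta_n\rangle+2\langle D_{n-1},\eta_n\rangle+\norm{\eta_n}^2\\
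&\leq(1-w_n/2)\norm{D_{n-1}}^2+2\langle D_{n-1},\eta_n\rangle+3\norm{\eta_n}^2 .
\end{align*}
As $m_{n-1}$ is deterministic, $(w_n,\eta_n)$ is independent of $\CF_{n-1}$. Also $\EE\eta_n=0$. With $s_n\doteq3\,\EE\norm{\eta_n}^2$ we obtain
\begin{equation}\label{eq:key}
\EE\big[\norm{D_n(x)}^2\mid\CF_{n-1}\big]\leq(1-q_n(x)/2)\,\norm{D_{n-1}(x)}^2+s_n(x).
\end{equation}
A variance is at most the second moment, so $s_n(x)\leq6c_n^2(\EE\norm{Z}^2+\norm{m_{n-1}(x)}^2)$. Hence $s\doteq\sum_ns_n$ is $\QX$-integrable.

Take expectations in \eqref{eq:key}. Since $D_0=0$, we get $\EE\norm{D_n(x)}^2\leq s(x)$, and Lemma~\ref{lem:seq} with $\varepsilon=0$ gives $\EE\norm{D_n(x)}^2\to0$ for almost every $x$. By dominated convergence, $\EE\norm{D_n}_2^2\to0$.

Now integrate \eqref{eq:key} over $x$ instead. By Tonelli's theorem, $\norm{D_n}_2^2+\sum_{l>n}\int s_l\dd\QX$ is a nonnegative supermartingale, so it converges almost surely. Its mean tends to zero, so the limit is zero by Fatou's lemma.
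\end{proof}

\begin{lemma}[bias]\label{lem:bias}
Under (i)--(v), $\norm{T_nf-f}_2\to0$ for every bounded continuous $f:\BX\to\CG$.
\end{lemma}
\begin{proof}
Let $f$ be bounded by $M$. Fix $\varepsilon>0$ and a point $x$ at which (iv) holds, that is, $\liminf_nq_n(x)/a_n>0$. Choose $\delta>0$ such that $\norm{f(z)-f(x)}\leq\varepsilon$ whenever $d(x,z)\leq\delta$. By \eqref{eq:T} and (ii), the numbers $u_n\doteq\norm{T_nf(x)-f(x)}$ satisfy, for $n\geq2$,
\begin{align*}
u_n&\leq(1-q_n(x))\,u_{n-1}+\EE\big[w_n(x)\norm{f(X_n)-f(x)}\big]\\
&\leq(1-q_n(x))\,u_{n-1}+\varepsilon q_n(x)+2Ma_nH(\delta/h_n)/r_n .
\end{align*}
The last term is $o(a_n)$ by (i), so it is eventually at most $\varepsilon q_n(x)$. Lemma~\ref{lem:seq} gives $\limsup_nu_n\leq2\varepsilon$. Thus $T_nf\to f$ almost everywhere. Since $u_n\leq2M$, the convergence holds in $L_2$ as well.
\end{proof}

\section{Demonstrative Applications}

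We now check consistency for three classes of smoothers, assuming A1 and A2 throughout. The classical results used in this section are stated in Appendix~B.

\subsection{Smoothers of Comparable Mass}

The printed theorem is true if (iv) is made uniform and two-sided.

\begin{corollary}
Assume (i)--(v). Suppose that there are constants $\alpha,\beta>0$ such that $\alpha\leq\int k_n(x,z)\dd\QX(z)\leq\beta$ for all $n\geq2$ and almost every $x$. Then $(\mu_n)$ is weakly and strongly consistent.
\end{corollary}
\begin{proof}
For real $f$ let $t_n\doteq\norm{T_nf}_2^2$, so that $t_1\leq\norm{f}_2^2$. Jensen's inequality in \eqref{eq:T} gives $(T_nf)^2\leq(1-q_n)(T_{n-1}f)^2+\EE[w_nf^2(X_n)]$. Integrating, and using the symmetry of $k_n$, we get $t_n\leq(1-\alpha a_n)t_{n-1}+\beta a_n\norm{f}_2^2$ for $n\geq2$. Here $\alpha a_n\leq1$ by (iii). By induction $t_n\leq(\beta/\alpha)\norm{f}_2^2$, which is (vi).
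\end{proof}

\subsection{Euclidean Spaces}

The next result recovers Corollary~12 of \citet{tamas2024} for nonincreasing profiles $K$. It covers their stepsizes and all four kernels that they list: box, Gaussian, Laplace and Epanechnikov.

\begin{corollary}\label{cor:euclid}
Let $\BX=\RR^p$ with the Euclidean metric. Let $K:[0,\infty)\to[0,1]$ be nonincreasing, with $K(R)>0$ for some $R>0$ and $t^pK(t)\to0$ as $t\to\infty$. Let $0<h_n\to0$, $r_n\doteq h_n^p$ and $k_n(x,z)\doteq K(d(x,z)/h_n)/r_n$. If $a_n\leq r_n$ and (v) holds, then $(\mu_n)$ is weakly and strongly consistent for every $Q$ satisfying A2.
\end{corollary}
\begin{proof}
Conditions (i)--(iii) hold with $H=K$. Condition (iv) follows from Theorem~\ref{thm:balls}(a), since $K\geq K(R)\BI_{[0,R]}$. Let $f^*$ be the maximal function of Theorem~\ref{thm:balls}(b), and fix $x$ in the support of $\QX$. The inequality $\int_S|f|\dd\QX\leq f^*(x)\,\QX(S)$ holds for closed balls $S$ centred at $x$. By monotone limits it also holds for open balls centred at $x$, for $\{x\}$ and for $\RR^p$. This covers every nonempty set $\{z:k_n(x,z)>t\}$. Integrating over $t>0$, or taking $S=\RR^p$ if $n=1$, gives
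\[
\EE\big[w_n(x)|f(X_n)|\big]\leq q_n(x)f^*(x).
\]
By induction in \eqref{eq:T}, $|T_nf(x)|\leq f^*(x)$. Hence (vi) holds.
\end{proof}

\subsection{Arbitrary Separable Metric Spaces}

Partitioning estimates can be universally consistent on any separable metric space \citep{gyorfi2021}. With smoothers built from partitions, so is recursion \eqref{eq:rec}. This applies, in particular, to connected Riemannian manifolds and to subsets of $L_2(\RR)$. Fix a countable base of $\BX$. Let $\CP_j$ be the partition generated by its first $j$ members, with $\CP_0\doteq\{\BX\}$, and let $P_j(x)$ be the cell containing $x$.

\begin{corollary}
Let $a_n\doteq1/n$, $j_n\doteq\lfloor\frac16\log_2n\rfloor$ and $k_n(x,z)\doteq n^{1/3}\,\BI(z\in P_{j_n}(x))$. Then $(\mu_n)$ is weakly and strongly consistent for every $Q$ satisfying A2.
\end{corollary}
\begin{proof}
As $\CP_j$ has at most $2^j$ cells, $\QX\{x:\QX(P_j(x))<4^{-j}\}\leq2^{-j}$. By the Borel--Cantelli lemma, for almost every $x$ we eventually have $q_n(x)\geq n^{-2/3}4^{-j_n}\geq1/n$. So \eqref{eq:gain} holds with $c_n=n^{-2/3}$.

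Let $g_j$ be the conditional expectation of $\mu_*$ given $\CP_j$. Then \eqref{eq:T} becomes $T_n\mu_*=(1-q_n)T_{n-1}\mu_*+q_ng_{j_n}$. By Theorem~\ref{thm:doob}, $g_j\to\mu_*$ almost everywhere. Lemma~\ref{lem:seq}, applied to $\norm{T_n\mu_*(x)-\mu_*(x)}$ for each $\varepsilon>0$, gives $T_n\mu_*\to\mu_*$ almost everywhere. The convergence is dominated by the square integrable function $\sup_j\norm{g_j(\cdot)}$, so it holds in $L_2$. Lemma~\ref{lem:fluct} completes the proof.
\end{proof}

\section{Discussion}

Under conditions (i)--(v), the consistency of the recursive estimator is a deterministic question about the operators $T_n$. Once the bias vanishes, the single inequality \eqref{eq:key} controls the randomness, both in mean and almost surely. The bias always vanishes for bounded continuous targets, and it vanishes for all square integrable targets exactly under (vi).

The three corollaries of \citet{tamas2024} were deduced from their Theorem~11, so they need new proofs. Corollary~\ref{cor:euclid} supplies one for Euclidean spaces and monotone profiles, and Theorem~\ref{thm:main}(b) can replace their Theorem~11 whenever $\mu_*$ is bounded and continuous. For general $\mu_*$, we have not decided whether their radial smoothers satisfy (vi) for nonmonotone profiles, on manifolds, or on their class of functional inputs.

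\appendix
\section*{Appendix A. A Counterexample with Radial Smoothers}

Theorem~11 of \citet{tamas2024} concerns smoothers $k_n(x,z)=K(d(x,z)/h_n)/r_n$ on a locally compact Polish space. Besides A1, A2, (i) and (v), it assumes that $b\,\BI_{[0,R)}\leq K\leq H$ for some $b,R>0$, that $\sup K\cdot\sup_n(a_n/r_n)\leq1$, and that
\begin{equation}\label{eq:small}
\liminf_n\QX(B(x,Rh_n))/r_n>0\quad\text{for almost every }x,
\end{equation}
where $B$ denotes an open ball. We adapt the construction of \citet{preiss1979}.

\begin{proposition}
These assumptions can be met on a compact metric space, with $K=H=\BI_{[0,1)}$, the linear kernel and $Y\in\{0,1\}$, while $(\mu_n)$ is neither weakly nor strongly consistent.
\end{proposition}
\begin{proof}
Let $\BX$ consist of the nonempty finite words and the infinite words whose $j$th letter lies in $\{1,\dots,2^j\}$ for each $j$. Write $|x|$ for the length of $x$ and $x\wedge z$ for the longest common prefix. With $2^{-\infty}=0$, put
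\[
d(x,z)\doteq2\cdot2^{-|x\wedge z|}-2^{-|x|}-2^{-|z|}.
\]
This is the path metric of the tree of words in which edges entering level $j$ have length $2^{-j}$. Every level is finite, so $\BX$ is compact by a diagonal argument.

There are $N_j\doteq2^12^2\cdots2^j$ words of length $j$. Give each of them mass $1/N_{j+1}$, which uses total mass $\sum_{j\geq1}2^{-j-1}=1/2$. Spread the other half over the infinite words, with independent uniform letters. Let $f$ be the indicator of the finite words and $Y\doteq f(X)$. Let $j_n$ be the largest $j\geq1$ with $N_{j+1}\leq8n^{1/3}$, and set
\[
h_n\doteq2^{1-j_n},\qquad r_n\doteq1/N_{j_n+1},\qquad a_n\doteq r_nn^{-2/3}\geq1/(8n).
\]
Then (i) and (v) hold, and $a_n\leq r_n$. Take $b=R=1$.

At a finite word, \eqref{eq:small} holds because the word is an atom. Let $x$ be infinite. The ball $B(x,h_n)$ contains the prefix of $x$ of length $j_n$, whose mass is $r_n$. So \eqref{eq:small} holds at $x$ too. The infinite words in this ball are those sharing their first $j_n+1$ letters with $x$, and their total mass is $r_n/2$. Hence $\EE[w_n(x)f(X_n)]\geq q_n(x)/2$ for $n\geq2$. Since $T_1f=1/2$, induction gives $T_nf(x)\geq1/2$ for all $n\geq1$, although $f(x)=0$. Therefore
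\[
\EE\norm{\mu_n-\mu_*}_2^2\geq\norm{T_nf-f}_2^2\geq1/8 .
\]
The errors are bounded by $1$, so they cannot tend to zero almost surely either.
\end{proof}

\section*{Appendix B. Classical Results}

The following theorems are used only in Section~4. Part (a) of the first is from \citet[Lemma~2.2]{devroye1981}, and part (b) is from \citet[Theorem~2.19]{mattila1995}. For the second, see \citet[Chapter~3]{hytonen2016}.

\begin{theorem}\label{thm:balls}
Let $\nu$ be a Borel probability measure on $\RR^p$, and let $\bar B(x,h)$ denote the closed Euclidean ball.
\begin{enumerate}[label=(\alph*)]
\item For $\nu$-almost every $x$, $\liminf_{h\downarrow0}\nu(\bar B(x,h))/h^p>0$.
\item For $x$ in the support of $\nu$, let $f^*(x)\doteq\sup_{h>0}\nu(\bar B(x,h))^{-1}\int_{\bar B(x,h)}|f|\dd\nu$. There is a constant $C_p$ with $\norm{f^*}_{L_2(\nu)}\leq C_p\norm{f}_{L_2(\nu)}$ for all $f\in L_2(\nu)$.
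\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:doob}
Let $g$ be a square integrable random element of a separable Hilbert space. Let $g_j$ be its conditional expectations along a filtration which generates the underlying $\sigma$-algebra. Then $g_j\to g$ almost surely, and $\sup_j\norm{g_j}$ is square integrable.
\end{theorem}

\begin{thebibliography}{99}
\small
\bibitem[Abraham et~al.(2006)]{abraham2006}
C.~Abraham, G.~Biau and B.~Cadre. On the kernel rule for function classification. \emph{Annals of the Institute of Statistical Mathematics}, 58:619--633, 2006.

\bibitem[C\'erou and Guyader(2006)]{cerou2006}
F.~C\'erou and A.~Guyader. Nearest neighbor classification in infinite dimension. \emph{ESAIM: Probability and Statistics}, 10:340--355, 2006.

\bibitem[Devroye(1981)]{devroye1981}
L.~Devroye. On the almost everywhere convergence of nonparametric regression function estimates. \emph{Annals of Statistics}, 9:1310--1319, 1981.

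\bibitem[Gy\"orfi and Walk(1997)]{gyorfi1997}
L.~Gy\"orfi and H.~Walk. On the strong universal consistency of a recursive regression estimate by P\'al R\'ev\'esz. \emph{Statistics \& Probability Letters}, 31:177--183, 1997.

\bibitem[Gy\"orfi and Weiss(2021)]{gyorfi2021}
L.~Gy\"orfi and R.~Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi2002}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Gy\"orfi et~al.(2026)]{gyorfi2026}
L.~Gy\"orfi, V.~G.~Pestov, H.~Walk and R.~Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.

\bibitem[Hyt\"onen et~al.(2016)]{hytonen2016}
T.~Hyt\"onen, J.~van Neerven, M.~Veraar and L.~Weis. \emph{Analysis in Banach Spaces, Volume~I}. Springer, 2016.

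\bibitem[Kontorovich et~al.(2017)]{kontorovich2017}
A.~Kontorovich, S.~Sabato and R.~Weiss. Nearest-neighbor sample compression: efficiency, consistency, infinite dimensions. In \emph{Advances in Neural Information Processing Systems 30}, pages 1573--1583, 2017.

\bibitem[Mattila(1995)]{mattila1995}
P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem[Park and Muandet(2020)]{park2020}
J.~Park and K.~Muandet. A measure-theoretic approach to kernel conditional mean embeddings. In \emph{Advances in Neural Information Processing Systems 33}, pages 21247--21259, 2020.

\bibitem[Preiss(1979)]{preiss1979}
D.~Preiss. Invalid Vitali theorems. In \emph{Abstracta, 7th Winter School on Abstract Analysis}, pages 58--60. Czechoslovak Academy of Sciences, 1979.

\bibitem[R\'ev\'esz(1973)]{revesz1973}
P.~R\'ev\'esz. Robbins--Monro procedure in a Hilbert space and its application in the theory of learning processes~I. \emph{Studia Scientiarum Mathematicarum Hungarica}, 8:391--398, 1973.

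\bibitem[Robbins and Siegmund(1971)]{robbins1971}
H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem[Song et~al.(2009)]{song2009}
L.~Song, J.~Huang, A.~Smola and K.~Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. In \emph{International Conference on Machine Learning}, pages 961--968, 2009.

\bibitem[Stone(1977)]{stone1977}
C.~J.~Stone. Consistent nonparametric regression. \emph{Annals of Statistics}, 5:595--620, 1977.

\bibitem[Tam\'as and Cs\'aji(2024)]{tamas2024}
A.~Tam\'as and B.~Cs.~Cs\'aji. Recursive estimation of conditional kernel mean embeddings. \emph{Journal of Machine Learning Research}, 25(264):1--35, 2024. arXiv:2302.05955.
\end{thebibliography}

\end{document}
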